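# Exact Distribution-Free Confidence Regions for GARCH Models of Unknown Order: The Tail Index Determines the Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual permutations give exact confidence regions for GARCH models whose orders have known upper bounds. We remove this requirement and determine the cost of doing so. Our regions are exact for every nonnegative sequence of lag coefficients and every i.i.d. noise. We bound their $\ell^1$ radius over the first $n/2$ lags when the data come from a stable finite order GARCH model with regular noise. Let $\kappa$ be the tail index of the returns, capped at four. For a process started at rest, with no restriction on the order, the radius is $n^{-1/\max(\kappa,2)}$. For an unknown start and memory at most $p$, where $p$ may be as large as $n$ divided by a power of $\log n$, it is $n^{-1/2}+\sqrt p\,n^{-2/\kappa}$. Both rates hold, and are optimal, up to logarithmic factors, even among methods that know the noise law up to scale. In particular, for integrated GARCH(1,1) data with Gaussian noise, ignorance of the order costs only logarithms.

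## 1 INTRODUCTION

Calm and turbulent periods alternate in most financial time series. The ARCH model of Engle (1982) and the GARCH model of Bollerslev (1986) explain this by letting past squared observations feed into the present variance. How far back the feedback reaches is a long-standing question. GARCH(1,1) is hard to outperform on exchange rates (Hansen and Lunde, 2005), yet *ARCH($\infty$)* models with slowly decaying coefficients are also in common use (Robinson and Zaffaroni, 2006). A failure to detect distant lags does not show that their total effect is small. To show that, one needs a confidence region which would remain valid if they were present.

The *ScoPe* method of Csáji (2016) provides *exact*, *distribution-free* confidence regions for GARCH parameters. Like the Sign-Perturbed Sums method that preceded it (Csáji et al., 2015), and like recent constructions for separable nonlinear models (Szentpéteri et al., 2026), it works inside a given parametric class. Its first assumption is that upper bounds on the orders are known. Whether its regions exclude distant parameters was examined only by experiments.

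Results for richer volatility models do not fill this gap. Robinson and Zaffaroni (2006), Hafner and Preminger (2017) and Linton and Mammen (2005) allow infinitely many lags, but the lag weights have a parametric form and the inference is asymptotic. Deng et al. (2026) obtain estimation rates for nonparametric GARCH recursions of finite order. There is also reason for pessimism. For *linear* time series with unrestricted lag structure, uniformly valid inference on long-run effects is impossible (Faust, 1999; Pötscher, 2002).

Here we show that informative inference is possible for volatility models. We construct a permutation region for about $n$ unknown lag coefficients from $n$ observations. It is exact for every i.i.d. noise (Theorem 1). We then find its size (Theorem 2) and prove a matching lower bound (Theorem 3). These two theorems assume that the data come from a stable finite order GARCH model, with finite Fisher information and a power tail condition; see (R1)–(R3). The method itself uses none of this information. Table 1 lists some consequences. I know of no earlier result on the optimal size of confidence regions in this setting.

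**Table 1.** Optimal $\ell^1$ radius under (R1)–(R3), ignoring logarithmic factors throughout.

| Tail index of returns | Any order, start at rest | Memory $p\approx n$, unknown start | Largest $p$ with radius $n^{-1/2}$, unknown start |
|---|---|---|---|
| at most 2 | $n^{-1/2}$ | $n^{-1/2}$ | $n$ |
| 3 | $n^{-1/3}$ | $n^{-1/6}$ | $n^{1/3}$ |
| at least 4 | $n^{-1/4}$ | no polynomial rate | $1$ |

Two features of the model produce these rates. First, the coefficients are nonnegative, so distant lags cannot cancel each other and a whole block of them can be tested at once. Second, a very large return acts as an impulse whose echo reveals the lag coefficients.

Both mechanisms have relatives elsewhere. Sign constraints regularize least squares (Meinshausen, 2013; Slawski and Hein, 2013), and heavy tails accelerate autoregressive estimation (Davis et al., 1992). Scanning residuals over all intervals follows Dümbgen and Spokoiny (2001) and Davies et al. (2009). Rebuilding the trajectory from permuted residuals is the idea of Csáji (2016).

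## 2 GARCH MODELS OF UNKNOWN ORDER

We observe $X_t=\sigma_t\varepsilon_t$ for $1\le t\le n$, where $\{\varepsilon_t\}$ is i.i.d. A GARCH model of orders $p^*,q^*$ specifies

$$\sigma_t^2=\omega+\sum_{i=1}^{p^*}\alpha_iX_{t-i}^2+\sum_{j=1}^{q^*}\beta_j\sigma_{t-j}^2, \tag{1}$$

with $\omega>0$, nonnegative coefficients and initial values, and $\sum_j\beta_j<1$. Put $Y_t=X_t^2$ for $t\ge1$ and $Y_t=0$ for $t\le0$. Solving (1) gives $\sigma_t^2=h_t(\theta)$, where

$$h_t(\theta)=\omega_t+\sum_{j=1}^{t-1}a_jY_{t-j},\qquad \theta=(\omega_1,\dots,\omega_n,a_1,\dots,a_{n-1}). \tag{2}$$

The $a_j\ge0$ decay geometrically. The intercepts $\omega_t\ge\omega$ carry the initial values and converge geometrically to $\omega/(1-\sum_j\beta_j)$. A constant factor can be moved between $\sigma_t$ and $\varepsilon_t$, so we normalize this limit to $1$ and leave the scale of the noise free. The process *starts at rest* if $X_t=0$ and $\sigma_t^2=1$ for $t\le0$. In that case $\omega_t\equiv1$.

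We now take (2) as the model. Let $\Theta$ contain all $\theta$ with $\omega_t>0$ and $a_j\ge0$, and let $\theta^*$ be the true parameter. We study two classes:

$$\Theta^{\rm rest}=\{\theta\in\Theta:\ \omega_t=1\text{ for all }t\},$$

$$\Theta^{p}=\{\theta\in\Theta:\ |\omega_t-1|\le n^{-\log n}\text{ for }t>p,\quad a_j\le n^{-\log n}\text{ for }j>p\}.$$

The first class contains every model (1), of any orders, and every ARCH($\infty$) model with positive intercept, when started at rest. Long memory and explosive models are included.

The second class leaves the first $p$ coefficients and the first $p$ intercepts free. It contains every ARCH($p$) model with arbitrary initial values. If $p\ge\log^3n$, it also contains any fixed model (1), with any fixed initial values, for all large $n$.

The *radius* of a set $\mathcal C\subseteq\Theta$ is

$$\operatorname{rad}(\mathcal C)=\sup_{\theta\in\mathcal C}\ \sum_{j\le n/2}|a_j-a_j^*|,$$

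with $\operatorname{rad}(\emptyset)=0$. It controls every cumulative feedback $a_1+\dots+a_k$, $k\le n/2$, simultaneously. Some cutoff is needed, because lags close to $n$ affect only a few observations.

## 3 MULTISCALE SCORE PERMUTATION

ScoPe reconstructs the residuals under a candidate $\theta$, permutes them, and rebuilds the trajectory. It then compares the norms of the Gaussian scores of the original and the rebuilt data. We keep this scheme and change the statistic.

Fix $\theta\in\Theta$ and a vector $e\in[0,\infty)^n$ of squared residuals. The rebuilt trajectory is

$$y_t=e_t\Big(\omega_t+\sum_{j<t}a_jy_{t-j}\Big),\qquad y_t=0\ \text{ for }t\le0.$$

Define the *scores*

$$s_t=\frac{e_t-c}{e_t+c}\in[-1,1],\qquad\text{where $c>0$ solves }\sum_{t=1}^n s_t=0.$$

These are the scale scores of a Cauchy quasi-likelihood. The solution $c$ exists and is unique if fewer than half of the $e_t$ vanish. Otherwise we put $s_t\equiv0$.

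Let $\mathcal G=\{2^{i/n}:i\in\mathbb Z,\ |i|\le n^2\}$. An *instrument* is a sequence

$$w_t=\mathbb I(t\in I)\ \mathbb I(y_{t-1},\dots,y_{t-i}\le K)\ u_t,$$

where $u_t$ has one of the three forms

$$1,\qquad \min(y_{t-j},2^n),\qquad \sum_{j\in J}\mathbb I(y_{t-j}>z)-\frac ln .$$

Here $I,J\subseteq[1,n]$ are intervals of integers, $K,z\in\mathcal G$, and $0\le i\le n$, $1\le j\le n$, $0\le l\le n^2$ are integers. We call the second factor of $w_t$ the *gate*; it equals $1$ if $i=0$. There are $O(n^{11})$ instruments, and each $w_t$ depends only on the past. Set

$$T(\theta,e)=\max_w\frac{\left|\sum_tw_ts_t\right|}{1+\|w\|_2}.$$

Now take $e_t=e_t(\theta)=Y_t/h_t(\theta)$, so that $y=Y$. Write $e_\pi$ for $e$ rearranged by a permutation $\pi$. With an independent uniform variable $U$ on $[0,1]$, define

$$P(\theta)=\frac{\#\{\pi:T(\theta,e_\pi)>T(\theta,e)\}+U\,\#\{\pi:T(\theta,e_\pi)=T(\theta,e)\}}{n!}.$$

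For a fixed $\eta\in(0,1)$, the confidence region is

$$\widehat\Theta_n=\{\theta\in\Theta:P(\theta)>\eta\}.$$

**Theorem 1.** *For every $n\ge2$, every $\theta^*\in\Theta$ and every noise law,*

$$\mathbb P(\theta^*\in\widehat\Theta_n)=1-\eta .$$

*Moreover, there is an absolute constant $C_0$ such that, if $n^{-2}\le\eta$, then for all data*

$$\theta\in\widehat\Theta_n\ \Longrightarrow\ T(\theta,e(\theta))\le C_0\log n. \tag{3}$$

Intersecting $\widehat\Theta_n$ with a class that contains $\theta^*$ does not change its coverage. The following concentration bound is used in this proof and in the next section.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences with $|\zeta_t|\le b$ and conditional variances at most $v^2$. Let $w_t$ be predictable with $|w_t|\le4^n$. For each $A>0$ there is $C_A$ such that, with probability at least $1-n^{-A}$,*

$$\Big|\sum_tw_t\zeta_t\Big|\le C_A\log n\,\big[v(1+\|w\|_2)+b(1+\|w\|_\infty)\big].$$

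*Suppose instead that $\zeta_t$ is a centered function of $\varepsilon_{t-m},\dots,\varepsilon_t$, where $m<n$, with $|\zeta_t|\le b$ and variance at most $v^2$. If $w_t$ depends only on $\{\varepsilon_s\}_{s<t-m}$, the same bound holds with an extra factor $m+1$.*

*Proof.* Freedman (1975) showed the following for a martingale with increments bounded by $b'$. The probability that it exceeds $x$ in absolute value while its predictable variation is at most $V'$ is at most $2\exp(-x^2/(2V'+2b'x))$.

Apply this to $\sum_tw_t\mathbb I(|w_t|\le2^i)\zeta_t$, with $b'=2^ib$ and $V'=4^jv^2$. A union bound over the $O(n^2)$ relevant pairs $i,j\ge0$ gives the first claim. For the second, split the indices into residue classes modulo $m+1$. $\Box$

### Proof of Theorem 1

We have $e(\theta^*)=(\varepsilon_1^2,\dots,\varepsilon_n^2)$. Given the multiset of these values, their arrangement is uniformly random. Hence $T(\theta^*,e)$ is a uniform draw from the fixed list of $n!$ values $T(\theta^*,e_\pi)$. Its randomized tail probability $P(\theta^*)$ is therefore uniform on $[0,1]$. This is the classical argument for permutation tests.

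For (3), fix any $\theta$ and $e$, and let $\pi$ be uniform. The permuted scores are drawn without replacement from a population in $[-1,1]$ with sum zero. The instruments are predictable with respect to these draws.

The conditional mean of the $t$th draw is the average of the last $n-t+1$ draws. By Hoeffding (1963), an average of $k$ such draws exceeds $x$ in absolute value with probability at most $2e^{-kx^2/2}$. So, with probability at least $1-n^{-3}$, the conditional means are all $O(\sqrt{\log n/(n-t+1)})$. The vector they form then has Euclidean norm $O(\log n)$.

Apply the Cauchy–Schwarz inequality to the conditional means and Lemma 1 to the centered draws. A union bound over the instruments gives

$$\mathbb P_\pi\big(T(\theta,e_\pi)>C_0\log n\big)\le n^{-2}. \tag{4}$$

Thus $T(\theta,e)>C_0\log n$ implies $P(\theta)\le n^{-2}\le\eta$. $\Box$

## 4 SIZE OF THE CONFIDENCE REGIONS

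Coverage required only i.i.d. noise. To bound the size, we assume the following about the true system.

**(R1)** *The data follow a fixed model (1) with fixed initial values and with some $\alpha_i>0$. The model is stable, that is, its top Lyapunov exponent is negative. Also, $\mathbb E|\varepsilon_0|^s<\infty$ for some $s>0$.*

**(R2)** *The noise has a locally absolutely continuous density $g$ with finite Fisher information for scale: $\int(1+xg'(x)/g(x))^2g(x)\,dx<\infty$.*

**(R3)** *The stationary solution $X^\circ$ satisfies $\mathbb P(|X_0^\circ|>x)\asymp x^{-\kappa}$ as $x\to\infty$, for some $\kappa\in(0,4)$. Alternatively, $\mathbb P(|X_0^\circ|>x)=O(x^{-4})$, in which case we put $\kappa=4$.*

Power tails are typical of GARCH processes (Basrak et al., 2002). For a stable GARCH(1,1) model with $\alpha_1>0$ and Gaussian noise, all three assumptions hold. There $\kappa$ is the minimum of $4$ and the positive root of $\mathbb E(\alpha_1\varepsilon_0^2+\beta_1)^{\kappa/2}=1$ (Mikosch and Stărică, 2000). The integrated model has $\kappa=2$.

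We use two standard consequences of (R2). The Hellinger and total variation distances between the laws of $\varepsilon_0$ and $e^\tau\varepsilon_0$ are $O(|\tau|)$, and $\log\varepsilon_0^2$ has a bounded density.

Define

$$r_n^{\rm rest}=n^{-1/\max(\kappa,2)},\qquad r_n^{p}=n^{-1/2}+\sqrt p\;n^{-2/\kappa}.$$

**Theorem 2.** *Assume (R1)–(R3). There is a constant $C$, depending only on the true coefficients and the noise law, such that the following bounds hold on events whose probabilities tend to one.*

*(a) If the process starts at rest, then*

$$\operatorname{rad}(\widehat\Theta_n\cap\Theta^{\rm rest})\le(\log n)^C\,r_n^{\rm rest}.$$

*(b) For any initial values, and any integers $p=p_n$ with $\log^3n\le p\le n/(\log n)^C$,*

$$\operatorname{rad}(\widehat\Theta_n\cap\Theta^{p})\le(\log n)^C\,r_n^{p}.$$

### Proof of Theorem 2

On the observed data the instruments do not depend on $\theta$. Hence (3) becomes a system of deterministic inequalities for all accepted parameters at once. We use it to bound the short lags by the long ones and the long lags by the short ones, and then combine the two bounds.

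Put

$$\gamma=\kappa/2,\qquad M=n^{1/\gamma},\qquad H=1+M/n,\qquad \ell=\lceil\log^2n\rceil,\qquad N=\lfloor7n/8\rfloor .$$

Note that $M\ge\sqrt n$. All intervals consist of integers. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$, where the exponent depends only on the true coefficients and the noise law.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Such terms are only ever multiplied by powers of $n$, so we omit them from inequalities.

We work on the intersection of polynomially many events from Lemma 1 and a bounded number of other events of probability $1-o(1)$. None of these events depends on the candidate $\theta$.

**Step 1: The true process.** Choose $c^*>0$ so that the i.i.d. variables $s_t^*=(\varepsilon_t^2-c^*)/(\varepsilon_t^2+c^*)$ have mean zero. Let $f_t=c^*\sigma_t^2$, which is bounded below by a positive constant.

The state of (1) follows an affine recursion with i.i.d. nonnegative matrices $\mathbf A_t$, whose entries are affine in $\varepsilon_t^2$. By (R1), $\mathbb E\log\|\mathbf A_m\cdots\mathbf A_1\|<0$ for some $m$. This product therefore has $s$th moment below one for a small $s\in(0,1)$. Submultiplicativity gives $\mathbb E\|\mathbf A_t\cdots\mathbf A_1\|^s=O(\rho^t)$ for some $\rho<1$, as in Berkes et al. (2003). Consequently the states have bounded $s$th moments, and solutions driven by the same noise approach each other geometrically in $s$th moment.

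Define $\bar Y_t$ and $\bar f_t$ by restarting (1) from rest at time $t-\ell-1$, and truncate $\bar Y_t$ at $M\log n$. These sequences are stationary. Both variables are nondecreasing functions of $\varepsilon_{t-\ell}^2,\dots,\varepsilon_t^2$, and $\bar Y_t\le(X_t^\circ)^2$. By (R3), the truncation is inactive on $[1,n]$ with probability $1-o(1)$. Markov's inequality gives

$$|Y_t-\bar Y_t|+|f_t-\bar f_t|\ \text{ is negligible for }\ell<t\le n,\qquad \sum_{t=1}^n|Y_t-\bar Y_t|\lesssim1. \tag{5}$$

We will use a bounded number of deterministic thresholds, all bounded away from zero. Since $\log Y_t$ has a bounded density, we may assume that $Y_t$ and $\bar Y_t$ lie on the same side of each threshold for $\ell<t\le n$.

Integrating the tail bound gives $\mathbb E\bar Y_0\lesssim H$ and $\mathbb E\bar Y_0^2\lesssim M^2/n$. By Markov's inequality, for any one deterministic choice of $m\le n$,

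$$\sum_{t=1}^mY_t\lesssim mH,\qquad \sum_{t=1}^n(Y_t^2+\bar Y_t^2)\lesssim M^2. \tag{6}$$

If $\gamma>1$, let $\mu=\mathbb E\bar Y_0=O(1)$ and $Z_s=(\bar Y_s-\mu)\,\mathbb I(1\le s\le n)$. Lemma 1 gives

$$\Big|\sum_{s\in I}Z_se^{\mathrm i\nu s}\Big|\lesssim M \tag{7}$$

for all intervals $I$ and all $\nu$ in a grid of polynomial size. The bound extends to all real $\nu$, because the derivative in $\nu$ is polynomially bounded. Parseval's identity then yields, for all intervals $I$ and $J$,

$$\sum_{u\in\mathbb Z}\Big(\sum_{s\in I\cap(u+J)}Z_s\Big)^2\lesssim|J|\,M^2. \tag{8}$$

For every $\gamma$, take $K\in\mathcal G$ within a factor two of $\ell^{2/\gamma}$. Let $g_t$ and $G_t$ be the gates at level $K$ over the last $\ell$ and the last $2\ell$ lags, respectively. By (R3), $2\ell$ consecutive values of $\bar Y$ are all at most $K$ with probability $1-o(1)$.

Call a time $t>2\ell$ *good* if

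$$\bar Y_{t-1},\dots,\bar Y_{t-\ell}\le K,\qquad C_1^{-1}\le\bar Y_t\le C_1,\qquad \bar f_t\le C_1.$$

Choose the constant $C_1\ge1$ so that this has probability at least $0.999$ for large $n$. By Lemma 1, at most $n/500$ times in $[1,n]$ are not good.

**Step 2: Constraints on an accepted parameter.** Let $\theta$ belong to $\widehat\Theta_n$ and to the class under consideration. Let $c$ and $s_t$ be its scale and its scores. Call a time *admissible* if it lies in $(4\ell,N]$ in case (a), or in $(n/8,N]$ in case (b). In case (b) we may assume $p\le n/8$.

By (3), $\sum_{t>N}s_t=o(n)$. Hence at least $n/32$ times $t>N$ have $s_t>-1/2$, which means $ch_t(\theta)<3Y_t$. At least $n/40$ of these times are good. For each $j\le N$, at least $n/50$ of those also have $t-j$ good. Summing the inequality $ch_t(\theta)\le3C_1$ over these good times shows that

$$c+c\sum_{j\le N}a_j=O(1).$$

Put $\delta_0=c-c^*$ and $\delta_j=ca_j-c^*a_j^*$ for $j\ge1$. Define

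$$S=\sum_{j=0}^{2\ell}|\delta_j|,\qquad D_k=\sum_{2\ell<j\le k}|\delta_j|,\qquad V=S+D_N=O(1).$$

Since $a_j\ge0$ and $a_j^*$ decays geometrically, *the negative part of $\delta_j$ is negligible for $j>\ell$.*

Write $x_{t,0}=1$ and $x_{t,j}=Y_{t-j}$ for $j\ge1$. At admissible times, up to a negligible error,

$$\Delta_t:=ch_t(\theta)-f_t=\sum_{j=0}^N\delta_jx_{t,j}.$$

The difference of the scores is

$$d_t:=s_t^*-s_t=\phi_t(\Delta_t),\qquad \phi_t(x)=\frac{2Y_t\,x}{(Y_t+f_t)(Y_t+f_t+x)}.$$

The function $\phi_t$ is increasing and concave on $(-f_t,\infty)$. Apply (3) to $s_t$ and Lemma 1 to $s_t^*$. For every instrument we obtain

$$\Big|\sum_tw_td_t\Big|\lesssim1+\|w\|_2. \tag{9}$$

Let $\xi_t=\phi_t'(0)=2Y_t/(Y_t+f_t)^2=O(1)$, and define $\bar\xi_t$ in the same way from $\bar Y_t$ and $\bar f_t$. A direct calculation gives

$$R_t:=\xi_t\Delta_t-d_t=\frac{d_t\Delta_t}{Y_t+f_t}\ge0 .$$

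Thus $R_t$ is at most a constant times $d_t\Delta_t$. Expand $\Delta_t$ and apply (9) to each term; the cap $2^n$ is inactive by (6). For every admissible interval $I$,

$$\sum_{t\in I}G_tR_t\lesssim\sum_{0\le j\le\max I}|\delta_j|\Big[1+\Big(\sum_{t\in I}G_tx_{t,j}^2\Big)^{1/2}\Big]. \tag{10}$$

The same bound holds with $G_t$ replaced by $1$.

**Step 3: Short lags.** Let $m\ge n^{1/4}$ be deterministic, with $I=(m/2,m]$ admissible. We show that

$$S\lesssim m^{-1/2}+HD_m. \tag{11}$$

Let $x_t=(x_{t,0},\dots,x_{t,2\ell})^{\rm T}$ and $\Gamma=\sum_{t\in I}G_t\xi_tx_tx_t^{\rm T}$. We first prove that $\lambda_{\min}(\Gamma)\gtrsim m$.

Fix a unit vector $v$ and a time $t\in I$. If $|v_j|\le1/(8\ell K)$ for all $j\ge1$, then $|v^{\rm T}x_t|\ge1/2$ whenever $G_t=1$.

Otherwise choose $j\ge1$ with $|v_j|>1/(8\ell K)$. Consider the map on $(Y_1,\dots,Y_{t-1})$ that multiplies the single coordinate $Y_{t-j}$ by $e^\tau$. It alters at most $2\ell$ of the successive conditional laws. As $h_u(\theta^*)$ is affine with nonnegative coefficients, each of these laws is rescaled by a factor in $[e^{-\tau},e^\tau]$. By (R2), the joint law moves by $O(\ell\tau)$ in total variation. Choose $\tau\asymp1/\ell$ so that this distance is at most $1/8$.

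Put $u_0=\tau/(16\ell KC_1)$. The map sends the event $\{|v^{\rm T}x_t|<u_0,\ Y_{t-j}\ge1/C_1\}$ into $\{|v^{\rm T}x_t|\ge u_0\}$. Therefore

$$\mathbb P(|v^{\rm T}x_t|\ge u_0)\ge\mathbb P(|v^{\rm T}x_t|<u_0)-\tfrac18-\tfrac18,$$

and the left side is at least $3/8$.

In both cases, with probability at least $1/4$, the time $t$ is good, $G_t=1$, (5) holds and $|v^{\rm T}x_t|\gtrsim1$. At good times $\bar\xi_t$ is bounded below. So the expectation of the barred version of $\Gamma$ has smallest eigenvalue $\gtrsim m$. By Lemma 1 and (5), each entry of $\Gamma$ is within $\lesssim\sqrt m$ of that expectation. The dimension is $2\ell+1\lesssim1$, and the eigenvalue bound follows.

By (6) and (10), $\sum_{t\in I}G_tR_t\lesssim\sqrt m\,S+mHD_m$. Now apply (9) to $w_t=\mathbb I(t\in I)G_tx_{t,i}$ for each $i\le2\ell$, and substitute $d_t=\xi_t\Delta_t-R_t$. By (6), the lags beyond $2\ell$ contribute $\lesssim mHD_m$. Since $S=O(1)$, we get

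$$\|\Gamma(\delta_0,\dots,\delta_{2\ell})^{\rm T}\|_\infty\lesssim\sqrt m+mHD_m.$$

This proves (11).

**Step 4: Long lags, by monotonicity.** Let $t$ be admissible, and let $\chi=O(1)$ satisfy $0\le\chi\le\sum_{j>2\ell}\delta_j^+Y_{t-j}$. We claim that, for positive constants $c_2$ and $C_2$,

$$g_td_t\ge c_2\,\chi\,\mathbb I(t\text{ good})-C_2KS. \tag{12}$$

If $g_t=0$, then $t$ is not good and there is nothing to prove. If $g_t=1$, put $x=\min(\Delta_t-\chi,0)$. The gate gives $x\ge-KS$, and $\delta_j^+\le ca_j$ gives $x>-f_t$. By monotonicity and concavity,

$$d_t\ge\phi_t(x+\chi)\ge\phi_t(x)+\chi\,\phi_t'(\chi).$$

Here $\phi_t(x)\ge-2|x|/f_t$, and $\phi_t'(\chi)=2Y_t/(Y_t+f_t+\chi)^2$ is bounded below at good times. This proves (12).

First take $\chi=\sum_{2\ell<j\le n/2}\delta_j^+\min(Y_{t-j},1)\le V$, and sum (12) over $t\in(n/2,3n/4]$. For each $j$, both $t$ and $t-j$ are good for at least $n/5$ of these times. By (9),

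$$D_{n/2}\lesssim n^{-1/2}+S. \tag{13}$$

When $\gamma<2$, the largest observations give a second bound:

$$D_k\lesssim\frac{\sqrt k+kS}{M}\qquad(2\ell<k\le n/2). \tag{14}$$

To prove it, take $z\in\mathcal G$ within a factor two of $M/(\log n)^{A_0}$, and let

$$\mathcal T=\{u\in(n/8,n/4]:Y_u>z\}.$$

By (R3) and the coupling in Step 1, $n\,\mathbb P(\bar Y_0>z)\asymp(\log n)^{\gamma A_0}$. For a large enough constant $A_0$, Lemma 1 shows that $|\mathcal T|$ has the same order.

Whether $t$ is good depends only on $\varepsilon_{t-2\ell},\dots,\varepsilon_t$. So, for $2\ell<j\le n/2$, Lemma 1 applies to the centered indicator of goodness, with weights $\mathbb I(t-j\in\mathcal T)$ written in terms of $\bar Y$. The resulting error is $\lesssim|\mathcal T|^{1/2}$, with a logarithmic exponent that does not depend on $A_0$. Increasing $A_0$ if necessary, we find that for every such $j$ at least $90\%$ of the times in $\mathcal T+j$ are good.

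Suppose $ca_jz>9C_1$. Then $s_t\le-0.8$ at those good times, and so $\sum_{t\in\mathcal T+j}s_t\le-0.6|\mathcal T|$. The indicator of $\mathcal T+j$ is an instrument, so this contradicts (3) when $A_0$ is large. Therefore $\delta_j^+z\le9C_1$ for $2\ell<j\le n/2$.

We can now use (12) at $t=u+j$, with $u\in\mathcal T$ and $\chi=\delta_j^+z$. Sum over $2\ell<j\le k$ and apply (9):

$$z\sum_{2\ell<j\le k}\delta_j^+\,\mathbb I(u+j\text{ good})\lesssim\sqrt k+kS.$$

Averaging over $u\in\mathcal T$ proves (14), since $z\gtrsim M$.

**Step 5: Long lags, by centering.** The term $kS/M$ in (14) is too large when $k>M$, and (14) does not cover $\gamma=2$. For $\gamma>1$, a centered instrument deals with both problems.

Let $\lambda=(\log n)^{A}$, with $A$ to be chosen in Step 6. The exponents hidden in $\lesssim$ will not depend on $A$. We choose a new threshold $z\in\mathcal G$. If $\gamma<2$, take it within a factor two of $M/\lambda$. If $\gamma=2$, take the grid point nearest to a fixed median of $(X_0^\circ)^2$.

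Put $q=\mathbb P(\bar Y_0>z)$ and $b_u=\mathbb I(\bar Y_u>z)-q$. For a constant $c_3>0$,

$$\operatorname{Cov}(\bar Y_0,b_0)\ge c_3\,qz. \tag{15}$$

Indeed, for $\gamma<2$ the covariance is at least $q(z-\mu)$, and $z\to\infty$. For $\gamma=2$ it tends to a positive limit, by dominated convergence and the continuity of the stationary law.

Fix a deterministic $k\in(2\ell,n/8]$ and put $B=1+\sqrt{kq}$. Let

$$I_0=(n/8,n/4],\qquad I_1=(n/4,n/2],\qquad I_2=(n/2,3n/4],$$

$$w_t=\mathbb I(t\in I_1)\sum_{i=2\ell+1}^kb_{t-i}.$$

This sequence is within $1/n$ of an instrument in each coordinate, so (9) applies to it. By Lemma 1, every sum of at most $k$ consecutive $b_u$ in $[1,n]$ is $\lesssim B$ in absolute value, and every interval sum is $\lesssim\sqrt{nq}$. Also, $\mathbb Ew_t^2\le(2\ell+1)kq$. Hence

$$\|w\|_\infty\lesssim B,\qquad \|w\|_2\lesssim\sqrt{nkq},\qquad \max_m\Big|\sum_{t\le m}w_t\Big|\lesssim k\sqrt{nq}. \tag{16}$$

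Let $\bar x_{t,0}=1$ and $\bar x_{t,j}=\bar Y_{t-j}\mathbb I(t>j)$ for $j\ge1$. Define

$$F_{t,j}=\bar\xi_t\bar x_{t,j}-\mathbb E[\bar\xi_t\bar x_{t,j}],\qquad \Lambda_t=\sum_{j=0}^N\delta_j\,\mathbb E[\bar\xi_t\bar x_{t,j}].$$

By (6) and the ungated form of (10), the $R_t$ sum to $\lesssim MV$ over $I_0\cup I_1\cup I_2$. Together with (5), this gives

$$\sum_{t\in I_0\cup I_1\cup I_2}\Big|d_t-\Lambda_t-\sum_{j=0}^N\delta_jF_{t,j}\Big|\lesssim MV. \tag{17}$$

*The fluctuations.* We claim that, for all $j\le N$,

$$\Big|\sum_{t\in I_0}F_{t,j}\Big|+\Big|\sum_{t\in I_2}F_{t,j}\Big|\lesssim M,\qquad \Big|\sum_tw_tF_{t,j}-Q_j\Big|\lesssim BM. \tag{18}$$

Here the $Q_j$ are deterministic, nonnegative and polynomially bounded. They satisfy $Q_j=0$ for $j\le\ell$, and $Q_j\gtrsim nqz$ for $2\ell<j\le k$.

For $j\le\ell$, the variable $F_{t,j}$ is a centered function of $\varepsilon_{t-2\ell},\dots,\varepsilon_t$. Its absolute value is $\lesssim M$ and its variance is $\lesssim M^2/n$. The weight $w_t$ depends only on earlier noise, so Lemma 1 proves (18).

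For $j>\ell$, independence gives

$$F_{t,j}=(\bar\xi_t-\mathbb E\bar\xi_0)\,\bar x_{t,j}+(\mathbb E\bar\xi_0)\,Z_{t-j}.$$

Apply Lemma 1 to the first term, with weights $\bar x_{t,j}$ or $w_t\bar x_{t,j}$. By (6), the resulting bounds are $\lesssim M$ and $\lesssim BM$. The unweighted sums of the second term are covered by (7).

It remains to study $\sum_tw_tZ_{t-j}$. This is the sum of $Z_sb_u$ over all $s\in I_1-j$ and all $u$ with $s-u\in(2\ell-j,\,k-j]$. We split it into three parts.

- *Terms with $u<s-\ell$.* The coefficient of $Z_s$ is a sum of at most $k$ consecutive $b_u$, and it depends only on noise before time $s-\ell$. Lemma 1 bounds this part by $\lesssim BM$.

- *Terms with $u>s+\ell$.* The coefficient of $b_u$ depends only on noise before time $u-\ell$. It has the form of the inner sum in (8), with $|J|\le k$. By (7) and (8), these coefficients have maximum $\lesssim M$ and Euclidean norm $\lesssim\sqrt k\,M$. As $\mathbb Eb_u^2\le q$, Lemma 1 again gives $\lesssim BM$.

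- *Terms with $|u-s|\le\ell$.* For each of the at most $2\ell+1$ values of $u-s$, Lemma 1 shows that the sum is within $\lesssim M$ of its expectation. Bounded nondecreasing functions of independent variables have nonnegative covariance (Esary et al., 1967), so each expectation is nonnegative. If $2\ell<j\le k$, the value $u-s=0$ occurs, and it contributes $|I_1|\operatorname{Cov}(\bar Y_0,b_0)$.

Let $Q_j$ be $\mathbb E\bar\xi_0$ times the expectation of the third part. Since $\mathbb E\bar\xi_0$ is bounded below, (15) completes the proof of (18).

*The level.* Sum $d_t$ over $I_0$ and over $I_2$, and use (9), (17) and (18). The averages of $\Lambda_t$ over these two intervals are $\lesssim(\sqrt n+MV)/n$ in absolute value. Moreover,

$$\Lambda_{t+1}-\Lambda_t=\delta_t\,\mu\,\mathbb E\bar\xi_0,$$

so $\Lambda_t$ is nondecreasing up to a negligible error. On the middle interval $I_1$, both its absolute value and its total variation are therefore $\lesssim(\sqrt n+MV)/n$. Summation by parts and (16) give

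$$\Big|\sum_tw_t\Lambda_t\Big|\lesssim k\sqrt{q/n}\,(\sqrt n+MV)\le\sqrt{nkq}+BMV. \tag{19}$$

Now apply (9) to $w$ and use (16)–(19). The negative parts of the $\delta_j$ are negligible wherever $Q_j\ne0$, so

$$nqz\,D_k\lesssim\sum_j\delta_jQ_j\lesssim\sqrt{nkq}+BMV.$$

If $\gamma=2$, then $q\asymp z\asymp1$ and $M=\sqrt n$. Since $V=O(1)$,

$$D_k\lesssim\sqrt{k/n}. \tag{20}$$

If $1<\gamma<2$, then $nq\asymp\lambda^\gamma$. For $k\le n/\lambda^2$ we have $B=O(1)$, and

$$D_k\lesssim\lambda\sqrt k/M+\lambda^{1-\gamma}V. \tag{21}$$

**Step 6: Combining the bounds.** For every $\gamma$, we take $\lambda=(\log n)^A$ with a sufficiently large constant $A$.

In case (b), let $p\le n/\lambda^2$. The difference $D_N-D_p$ is negligible, so (11) with $m=N$ gives $S\lesssim n^{-1/2}+HD_p$.

- If $\gamma=2$, then $H\le2$, and (20) gives $V\lesssim\sqrt{p/n}$.

- If $1<\gamma<2$, then $H\le2$, and (21) gives $V\lesssim n^{-1/2}+\lambda\sqrt p/M+\lambda^{1-\gamma}V$. For large $A$, the last term is absorbed into the left side.

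- If $\gamma\le1$, then $H/M\le2/n$, and (14) gives $S\lesssim n^{-1/2}+\lambda^{-2}S$. For large $A$ we obtain $S\lesssim n^{-1/2}$. A second use of (14) gives $D_p\lesssim n^{-1/2}$.

Once $A$ is fixed, $V\lesssim r_n^p$ in all three cases.

In case (a), early times are admissible as well. If $\gamma=2$, use (11) and (20) with $m=k=\lceil\sqrt n\rceil$. This gives $S\lesssim n^{-1/4}$.

If $\gamma<2$, use (11) and (14) with $m=k=\lfloor\min(M,n)/\lambda\rfloor$. Since $H/M\le2/\min(M,n)$, we get

$$S\lesssim k^{-1/2}+S/\lambda .$$

For large $A$, the last term is absorbed. Thus $S\lesssim r_n^{\rm rest}$ for every $\gamma$, and (13) gives the same bound for $D_{n/2}$.

In both cases $|c-c^*|\le S\to0$ uniformly, after enlarging the exponent $C$ in the restriction on $p$ if necessary. Finally,

$$a_j-a_j^*=(\delta_j-\delta_0a_j^*)/c .$$

As $\sum_ja_j^*<\infty$, we conclude that $\sum_{j\le n/2}|a_j-a_j^*|=O(S+D_{n/2})$, uniformly over the accepted parameters. $\Box$

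## 5 OPTIMALITY

The rates of Theorem 2 cannot be improved by more than logarithmic factors at any system satisfying (R1)–(R3).

**Theorem 3.** *Consider case (a) or (b) of Theorem 2, with its parameter class and its rate $r_n$. Let $\mathcal C_n$ be any confidence regions with coverage at least $1-\eta$ for every parameter in that class, whenever the noise is distributed as a positive multiple of $\varepsilon_0$. Then, for some constant $C'$,*

$$\operatorname{rad}(\mathcal C_n)\ge r_n/(\log n)^{C'}$$

*on an event whose probability under the true system is at least $1-\eta-o(1)$.*

### Proof of Theorem 3

We perturb the true variance function to $h_t(\theta^*)+\Delta_t$, where $\Delta_t$ now denotes a chosen function of past observations. The noise is unchanged. Let $\mathbb P$ and $\mathbb P'$ be the original and perturbed laws of the sample. We first show that

$$\sum_t\Delta_t^2\to0\ \text{ in $\mathbb P$-probability}\quad\Longrightarrow\quad\|\mathbb P-\mathbb P'\|_{\rm TV}\to0. \tag{22}$$

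This is a standard Hellinger process argument (Kabanov et al., 1986). Choose $u_n\to0$ with $\mathbb P(\sum_t\Delta_t^2>u_n)\to0$. Let $\mathbb P''$ be the law obtained from the stopped perturbation $\Delta_t\,\mathbb I(\sum_{s\le t}\Delta_s^2\le u_n)$.

Let $L_t$ be the ratio of the conditional densities of $X_t$ under $\mathbb P''$ and $\mathbb P$, and put $\psi_t=\mathbb E[L_t^{1/2}\mid X_1,\dots,X_{t-1}]$. The variances are bounded below, so (R2) gives $\prod_t\psi_t\ge e^{-O(u_n)}$ on every path. Since $\mathbb E\prod_t(L_t^{1/2}/\psi_t)=1$, the Hellinger affinity $\mathbb E\prod_tL_t^{1/2}$ tends to one. Hence $\|\mathbb P-\mathbb P''\|_{\rm TV}\to0$.

The laws $\mathbb P'$ and $\mathbb P''$ agree on the event $\{\sum_t\Delta_t^2\le u_n\}$, whose $\mathbb P''$-probability tends to one. This proves (22).

Suppose the perturbed model has a parameter $\theta'$ in the class, and (22) applies. Then $\mathbb P(\theta'\in\mathcal C_n)\ge1-\eta-o(1)$. It therefore suffices to find such a $\theta'$ at the required distance from $\theta^*$.

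*The term $n^{-1/2}$.* Take $\Delta_t=-\delta$ with $\delta=n^{-1/2}/\log n$. Divide the variance function by $1-\delta$ and move this factor into the noise. The resulting parameter belongs to the class for large $n$, and $a_j'=a_j^*/(1-\delta)$. Since $a^*\ne0$, its distance from $\theta^*$ is of order $\delta$. This settles both cases when $\kappa\le2$.

*The second term in case (b), for $\kappa>2$.* With $M$ and $\mu$ as in the proof of Theorem 2, take

$$\Delta_t=\frac\delta p\sum_{j=1}^{\min(p,\,t-1)}(Y_{t-j}-\mu).$$

By (5) and (8), $\sum_t\Delta_t^2\lesssim\delta^2M^2/p$ with probability tending to one. So (22) applies to $\delta=\sqrt p/(M\log^An)$ when $A$ is large. After division by $1-\delta\mu$, the coefficients are

$$a_j'=\frac{a_j^*+(\delta/p)\,\mathbb I(j\le p)}{1-\delta\mu}.$$

The intercepts are positive for large $n$, and $\omega_t'-1=(\omega_t^*-1)/(1-\delta\mu)$ for $t>p$. Geometric decay and $p\ge\log^3n$ give $\theta'\in\Theta^p$. Its distance from $\theta^*$ is at least $\delta$. For each $n$, we use whichever of the two alternatives is farther from $\theta^*$.

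*Case (a), for $\kappa>2$.* Let $k=\lfloor M\rfloor$, which is below $n/2$ for large $n$. Take

$$\Delta_t=\frac\delta k\sum_{j=1}^k(Y_{t-j}-\mu).$$

After division by $1-\delta\mu$, all intercepts equal one. So $\theta'\in\Theta^{\rm rest}$, and its distance from $\theta^*$ is again at least $\delta$. The zero values before time $1$ add a term of size at most $\delta\mu$ at each of the first $k$ times. Therefore

$$\sum_t\Delta_t^2\lesssim\delta^2(M^2/k+k)\lesssim\delta^2M.$$

The choice $\delta=M^{-1/2}/\log^An=n^{-1/\kappa}/\log^An$, with $A$ large, completes the proof. $\Box$

Several remarks clarify the scope of the results.

(i) The size is observable. Under Theorem 2, the diameter of the region in the same $\ell^1$ distance is at most twice the stated radius. The data can thus certify that the total weight of the distant lags up to $n/2$ is small. The guarantee remains valid against long memory and explosive members of the class.

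(ii) When $\kappa>2$, the hardest alternatives replace part of the intercept by a long moving average. With a finite fourth moment such an average is nearly constant. With heavier tails, a few large returns make it visible.

(iii) Part (a) uses the known initial state as a source of information, since distant lags are inactive at the beginning of the sample. Part (b) is the relevant result when the start is unknown.

(iv) As in ScoPe, one may use $m-1$ random permutations, break ties at random, and obtain exact coverage $1-r/m$. Intersect that region with $\{T\le C_0\log n\}$. By (4), the coverage falls by at most $n^{-2}$. Theorem 2 holds for the intersection, because its proof uses only (3).

(v) Coverage is a finite sample property, whereas the size bounds are asymptotic and require (R1)–(R3). We have not optimized the logarithmic factors or the family of instruments. The region need not contain the Gaussian quasi-maximum likelihood estimate, and we give no efficient algorithm for its diameter.

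## 6 CONCLUSIONS

Exact, distribution-free inference for GARCH models does not require a known low order. One permutation region is valid for all nonnegative lag sequences. For stable finite order systems satisfying (R1)–(R3), its $\ell^1$ radius over the first $n/2$ lags is optimal up to logarithms. This holds for unrestricted order when the process starts at rest, and for nearly linear memory when the start is unknown. The tail index sets the price of not knowing the order, and that price is only logarithmic when the index is at most two.

The sharp logarithmic factors remain open. So does the optimal size when the true system itself has long memory or is explosive.

## References

Basrak, B., Davis, R. A., and Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Processes and their Applications*, 99.

Berkes, I., Horváth, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli*, 9.

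Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31.

Csáji, B. Cs. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. *AISTATS*. arXiv:1807.08390.

Csáji, B. Cs., Campi, M. C., and Weyer, E. (2015). Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63.

Davies, P. L., Kovac, A., and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37.

Davis, R. A., Knight, K., and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 40.

Deng, R., Shen, G., and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

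Dümbgen, L., and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38.

Faust, J. (1999). Conventional confidence intervals for points on spectrum have confidence level zero. *Econometrica*, 67.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Hafner, C. M., and Preminger, A. (2017). On asymptotic theory for ARCH($\infty$) models. *Journal of Time Series Analysis*, 38.

Hansen, P. R., and Lunde, A. (2005). A forecast comparison of volatility models: does anything beat a GARCH(1,1)? *Journal of Applied Econometrics*, 20.

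Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71.

Linton, O., and Mammen, E. (2005). Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. *Econometrica*, 73.

Meinshausen, N. (2013). Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7.

Mikosch, T., and Stărică, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Annals of Statistics*, 28.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica*, 70.

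Robinson, P. M., and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH($\infty$) models. *Annals of Statistics*, 34.

Slawski, M., and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7.

Szentpéteri, Sz., Kovács, P., and Csáji, B. Cs. (2026). Non-asymptotic confidence regions for separable nonlinear models. arXiv:2610.39549.
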